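# A PAC-Bayes Bound for All Linear Controllers from One Batch of Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the expected quadratic cost of learned controllers for a linear discrete-time system whose matrices are redrawn from an unknown distribution in every trial. Existing PAC-Bayes bounds for this problem need a separate batch of trials for each of the $L$ candidate controllers. We show that one batch certifies every gain of bounded norm. With $d_u$ inputs and horizon $T$, the factor $L$ in the number of trials becomes $\min\{L,D^{T-1}\}$, where $D=(d_u+1)(d_u+2)/2$. The noise needs only a fourth moment, and for contractive systems the number of trials can be made independent of $T$. Lower bounds for adaptive experiments show that the order $\min\{L,d_u^{2(T-1)}\}$ is optimal at each fixed horizon, up to a factor $\ln L$. For time-varying systems, the base $D$ cannot be lowered below $(d_u-1)(d_u+2)/2$.

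## 1. Introduction

A feedback gain must often serve a whole population of plants, such as the units leaving a production line. If the law of the plant parameters is unknown, the gain has to be chosen from trials on sampled plants. A trial may be much too short to identify the plant on which it is run, so a guarantee should come directly from the trajectories.

PAC-Bayes theory gives such guarantees for randomized learning rules (Alquier, 2024). Majumdar and Goldstein (2018) applied it to robot policies, Boroujeni et al. (2024) to stabilizing controllers with a saturated cost, and Herceg (2026) to quadratic costs through system level synthesis.

The closest work is that of Luo et al. (2026a). Their main theorem bounds the unscaled quadratic cost over $L$ gains when the system matrices are random and unknown. Luo et al. (2026c) revised its constant and included time-varying systems, and Luo et al. (2026b) gave a second-moment version for nonlinear systems. In all three papers, a controller is evaluated on $n$ trials run with that controller. The experiment therefore costs $nL$ trials, while the bound improves only with $n$.

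Reusing trials across policies is a classical idea in reinforcement learning. With finitely many actions, importance weights replace the number of policies by the number of action sequences (Kearns et al., 1999; Precup et al., 2000; see also Jia et al., 2023). For deterministic policies with continuous inputs, these weights do not exist. Kallus and Uehara (2020) smooth the policy with a kernel, and without the Markov property their mean squared error is of order $n^{-4/(T+4)}$. That property fails here because the plant is hidden. In one-step problems, a reward of known parametric form in the action restores the parametric rate (Demirer et al., 2019).

Two questions remain. The first is whether a single batch of trials can certify all linear controllers at the rate $n^{-1/2}$. The second is how many trials are needed by the best possible experiment.

### 1.1 Contributions

- A PAC-Bayes bound is proved for finite and infinite controller spaces from one shared batch of trials (Theorem 1 and Corollary 1). It rests on signed weights that give an exactly unbiased estimate of the cost of every linear controller.
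- Minimizing the bound gives a certified $\varepsilon$-optimal posterior from a number of trials proportional to $\min\{L,D^{T-1}\}\,\varepsilon^{-2}\ln(2L/\delta)$. For contractive systems, horizon-free versions are obtained (Theorem 2).
- Lower bounds show that the dependence on $L$, $d_u$ and $\varepsilon$ is optimal up to $\ln L$. The exponents in the contractive and time-varying cases are asymptotically sharp as well (Theorems 3 and 4).

Several ingredients are borrowed. The probing law in Corollary 1(i) is Kiefer's (1961) design for quadratic regression on a ball. The weights are multiplied along a trajectory as in Precup et al. (2000). The soft truncation is due to Catoni (2012); see Holland (2019) for soft truncation in PAC-Bayes bounds. Hiding a signal from everything except one complete action sequence follows the lower bound of Kwon et al. (2021) for finite latent decision processes.

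### 1.2 Notation

The Euclidean norm is $|x|$. The spectral, Frobenius and nuclear norms are $\|S\|$, $\|S\|_F$ and $\|S\|_*$, and $\langle S,S'\rangle=\operatorname{tr}(S^\top S')$. The traceless part of a $d\times d$ matrix is $S^\circ=S-(\operatorname{tr}S/d)I$. Empty products equal one. If $\xi$ is uniform on the unit sphere of $\mathbb R^d$ and $|e|=1$, then
$$\mathbb E(e^\top\xi)^{2k}=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)},\qquad s_d:=\operatorname{Var}\big((e^\top\xi)^2\big)=\frac{2(d-1)}{d^2(d+2)}.\tag{1}$$

## 2. Problem Formulation

### 2.1 System model and quadratic cost

For $T\ge2$, consider
$$x(t+1)=A(t)x(t)+B(t)u(t)+w(t),\qquad x(0)=0,\quad 0\le t<T,\tag{2}$$
with $x(t)\in\mathbb R^{d_x}$ and $u(t)\in\mathbb R^{d_u}$. We call the unknown joint law of the matrices and the noise the *population*. Each *trial* uses a fresh draw from it, and only states and inputs are observed. The population is *time-invariant* if the matrices do not depend on $t$.

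A controller $K$ applies $u(t)=K(t)x(t)$ and produces the states $x_K(t)$. It is *static* if $K(t)$ is constant. Luo et al. (2026a) treat time-invariant populations and static controllers. The controller space $\mathcal K$ is any Borel set on which $\|K\|:=\max_t\|K(t)\|\le\bar k$, where $\bar k>0$.

Given $Q\succeq0$ and $R\succ0$, put $Z_t=Q+K(t)^\top RK(t)$ for $t<T$, and $Z_T=Q$. The expected costs of a controller and of a distribution $P$ on $\mathcal K$ are
$$C(K)=\mathbb E\sum_{t=1}^T x_K(t)^\top Z_t\,x_K(t),\qquad \bar C(P)=\mathbb E_{K\sim P}\,C(K).$$

### 2.2 Preliminaries on PAC-Bayes bounds

A prior $P_0$ on $\mathcal K$ is fixed before the trials, while a posterior $P$ may depend on them. The two are linked by the Donsker–Varadhan inequality (see Alquier, 2024): for bounded measurable $f$,
$$\mathbb E_Pf\le KL(P\|P_0)+\ln\mathbb E_{P_0}e^f,\tag{3}$$
with equality when $dP\propto e^f dP_0$.

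The bound that we improve (Luo et al., 2026a,c, Theorem 1) has the form
$$\bar C(P)\le\tilde C(P)+\frac{\lambda B_{\rm cost}^2}{8n}+\frac{KL(P\|P_0)+\ln(\operatorname{card}(\Gamma)/\delta)}{\lambda}.\tag{4}$$
Here $\tilde C(P)$ is the $P$-average of the empirical costs from the $nL$ trials. The parameter $\lambda$ ranges over a finite subset $\Gamma$ of a bounded interval.

### 2.3 Control objectives

- **Objective 1 (certificate).** Obtain a bound of the form (4) in which $n$ can be the total number of trials.
- **Objective 2 (learning from few trials).** Using a total of $N$ trials, with $N$ as small as possible, output a posterior $\hat P$ and a number $U$ such that
$$\mathbb P\Big(\bar C(\hat P)\le U\le\inf_{K\in\mathcal K}C(K)+\varepsilon\Big)\ge1-\delta.\tag{5}$$

## 3. A PAC-Bayes Bound from Shared Trajectories

This section addresses Objective 1. Throughout it, $d=d_u$.

### 3.1 Data-generating process and assumptions

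**Assumption 1.** There are known constants $\alpha\ge0$ and $\beta,\beta_F,\sigma>0$ such that, for all $t$,
$$\|A(t)\|\le\alpha,\quad\|B(t)\|\le\beta,\quad\|B(t)\|_F\le\beta_F\quad\text{almost surely},\qquad\mathbb E|w(t)|^4\le\sigma^4.$$

**Assumption 2 (used only where stated).** The vectors $w(t)$ are centered, mutually independent, and independent of the matrices.

One may always take $\beta_F=\sqrt d\,\beta$. Luo et al. (2026c) assume that the entries of $A(t)$ and $B(t)$ are bounded in modulus, say by $\bar a$ and $\bar b$. They also take noise independent of the matrices, with independent centered $\sigma_w^2$-sub-Gaussian coordinates. Such a coordinate has fourth moment at most $16\sigma_w^4$. Both of our assumptions then hold, with
$$\alpha=d_x\bar a,\qquad\beta=\beta_F=\sqrt{d_xd_u}\,\bar b,\qquad\sigma^2=4d_x\sigma_w^2.\tag{6}$$

**Data-generating process.** Fix *anchor* controllers $G_1,\dots,G_J$, an amplitude $\kappa>0$, a probability $p\in(0,1)$ and a radius $r\ge0$. Before the trials, assign measurably to each $K\in\mathcal K$ an anchor $G_K$ with $\|K-G_K\|\le r\kappa$. For each anchor $G$, run $n$ independent trials with
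$$u(t)=G(t)x(t)+\kappa|x(t)|\,\xi(t).\tag{7}$$
The probes $\xi(t)$ are independent of each other and of the plant and noise. Each is zero with probability $1-p$, and otherwise uniform on the unit sphere of $\mathbb R^d$. The total number of trials is $N=Jn$. The main case is $J=1$.

**Empirical cost.** For $v\in\mathbb R^d$, let $h_v(\xi)=\frac d2\big((d+2)(v^\top\xi)^2-|v|^2\big)$, and define the signed weight
$$\omega(v,\xi)=\begin{cases}\dfrac{1-|v|^2}{1-p},&\xi=0,\\[2mm]\dfrac{d\,v^\top\xi+h_v(\xi)}{p},&|\xi|=1.\end{cases}$$
Given $K$ and a trial run at its anchor, set
$$v(t)=\frac{(K(t)-G_K(t))x(t)}{\kappa|x(t)|},\qquad\omega_t=\omega(v(t),\xi(t)),$$
with $v(t)=0$ if $x(t)=0$. Thus $v(t)$ is the value of the probe for which (7) would equal $K(t)x(t)$, and $|v(t)|\le r$. For a window length $\tau\in\{1,\dots,T-1\}$, define
$$Y(K)=\sum_{t=1}^T\Big(\prod_{s=\max(1,t-\tau)}^{t-1}\omega_s\Big)\,x(t)^\top Z_t\,x(t).\tag{8}$$
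Let $Y_1(K),\dots,Y_n(K)$ be its values in the $n$ trials. With $\psi(z)=\operatorname{sign}(z)\ln(1+|z|+z^2/2)$, put
$$\hat C_\lambda(K)=\frac1\lambda\sum_{i=1}^n\psi\Big(\frac{\lambda Y_i(K)}n\Big),\qquad\tilde C_\lambda(P)=\mathbb E_{K\sim P}\,\hat C_\lambda(K).$$

**Constants.** Let $\beta_*=\min\{\beta,\,3\beta_F/\sqrt d\}$, and define
$$\chi=\max\Big\{\frac1{1-p},\ \frac{(1-r^2)^2}{1-p}+\frac{dr^2+\frac12d(d+1)r^4}{p}\Big\},\tag{9}$$
$$\rho(K)=\alpha+\max\{\beta\|K\|,\ \beta\|G_K\|+\beta_*\kappa\},\qquad M(K)=\sigma^2\sum_{t=1}^T\|Z_t\|\Big(\sum_{j=0}^{t-1}\rho(K)^j\Big)^2.$$
Set $\operatorname{bias}(K)=0$ if $\tau=T-1$, and $\operatorname{bias}(K)=\rho(K)^{2\tau}M(K)$ otherwise.

For finite $\mathcal K$ we also allow the *unprobed design*. In it $G_K=K$, $\kappa=0$, every weight is one, and $\chi=1$. This is the experiment of Luo et al.

### 3.2 PAC-Bayes bound for finite and infinite controller spaces

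**Theorem 1 (PAC-Bayes bound from shared trajectories).** *Let Assumption 1 hold. If $\tau<T-1$, let Assumption 2 hold too. Fix a prior $P_0$, a finite nonempty set $\Gamma\subset(0,\infty)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $P$ and all $\lambda\in\Gamma$,*
$$\bar C(P)\le\tilde C_\lambda(P)+\mathbb E_{K\sim P}\Big[\operatorname{bias}(K)+\frac{\lambda\chi^\tau M(K)^2}{2n}\Big]+\frac{KL(P\|P_0)+\ln(\operatorname{card}(\Gamma)/\delta)}{\lambda}.\tag{10}$$
*The same statement holds with $\bar C(P)$ and $\tilde C_\lambda(P)$ interchanged.*

*Proof.* We first derive (10) from the estimates
$$|\mathbb EY(K)-C(K)|\le\operatorname{bias}(K),\qquad\mathbb EY(K)^2\le\chi^\tau M(K)^2,\tag{11}$$
and then prove them.

*Step 1: change of measure.* Since $(1+z+z^2/2)(1-z+z^2/2)\ge1$, we have $e^{\pm\psi(z)}\le1\pm z+z^2/2$ for all real $z$. Independence of the trials gives
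$$\mathbb Ee^{\pm\lambda\hat C_\lambda(K)}\le\exp\Big(\pm\lambda\,\mathbb EY(K)+\frac{\lambda^2\,\mathbb EY(K)^2}{2n}\Big).$$
Fix either sign and let
$$f(K)=\pm\lambda\big(\hat C_\lambda(K)-C(K)\big)-\lambda\operatorname{bias}(K)-\frac{\lambda^2\chi^\tau M(K)^2}{2n}.$$
By (11), $\mathbb Ee^{f(K)}\le1$ for each $K$. Apply Tonelli's theorem, Markov's inequality and a union bound over $\Gamma$. With probability at least $1-\delta$, we get $\mathbb E_{P_0}e^f\le\operatorname{card}(\Gamma)/\delta$ for every $\lambda\in\Gamma$. For given data $f$ is bounded on $\mathcal K$, so (3) gives both assertions.

In the remaining steps, the unprobed design is covered by setting all weights to one and skipping Step 2.

*Step 2: the weights.* We claim that, for $|v|\le r$, every polynomial $q$ of degree at most two, and every matrix $B$ obeying the bounds in Assumption 1,
$$\mathbb E[\omega(v,\xi)q(\xi)]=q(v),\qquad\mathbb E\,\omega(v,\xi)^2\le\chi,\qquad\mathbb E[\omega(v,\xi)^2|B\xi|^4]\le\chi\beta_*^4.\tag{12}$$
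Write $\mathbb E_{\rm s}$ for the average over the sphere. For symmetric $S$,
$$\mathbb E_{\rm s}[\xi^\top S\xi]=\frac{\operatorname{tr}S}d,\qquad\mathbb E_{\rm s}[(v^\top\xi)^2\,\xi^\top S\xi]=\frac{|v|^2\operatorname{tr}S+2v^\top Sv}{d(d+2)}.$$
Hence $\mathbb E_{\rm s}[h_v(\xi)\,\xi^\top S\xi]=v^\top Sv$, and in particular $\mathbb E_{\rm s}h_v=|v|^2$. Also $\mathbb E_{\rm s}[d(v^\top\xi)\xi]=v$, and odd moments vanish. The first identity in (12) follows for constants, linear forms and quadratic forms, and so for every $q$.

By (1), $\mathbb E_{\rm s}h_v^2=\frac12d(d+1)|v|^4$. Therefore
$$\mathbb E\,\omega^2=\frac{(1-|v|^2)^2}{1-p}+\frac{d|v|^2+\frac12d(d+1)|v|^4}{p}.$$
This is convex in $|v|^2$, and (9) is the larger of its values at the endpoints $0$ and $r^2$. The second claim follows, and so does the third with $\beta$ in place of $\beta_*$.

To obtain the third claim with $3\beta_F/\sqrt d$, use $h_v^2\le\frac{d^2}4\big((d+2)^2(v^\top\xi)^4+|v|^4\big)$. For a unit vector $e$, Hölder's inequality and (1) give
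$$\mathbb E_{\rm s}\big[(d\,v^\top\xi+h_v)^2(e^\top\xi)^4\big]\le\frac{15|v|^2}d+\frac{105+3}{4}|v|^4\le\frac{54}{d^2}\Big(d|v|^2+\frac{d(d+1)}2|v|^4\Big).$$
Thus $\mathbb E[\omega^2(e^\top\xi)^4]\le54\chi/d^2$. Write $B^\top B=\sum_ic_ie_ie_i^\top$ with orthonormal $e_i$. By Cauchy–Schwarz, $|B\xi|^4\le\|B\|_F^2\sum_ic_i(e_i^\top\xi)^4$. It follows that $\mathbb E[\omega^2|B\xi|^4]\le54\chi\beta_F^4/d^2$, and (12) is proved because $54\le3^4$. The same inequality for $|B\xi|^4$, together with (1), also gives $\mathbb E|B\xi|^4\le\beta_*^4$.

*Step 3: the second moment.* Fix $K$, and write $\rho=\rho(K)$ and $g_t=\sum_{j<t}\rho^j$. Let $\mathcal F_s$ be generated by all the matrices, all the noise, and the probes before time $s$. Then $x(s)$ and $v(s)$ are $\mathcal F_s$-measurable, and $\xi(s)$ is independent of $\mathcal F_s$. By (2) and (7),
$$|x(s+1)|\le(\alpha+\beta\|G_K\|)|x(s)|+\kappa|x(s)|\,|B(s)\xi(s)|+|w(s)|.\tag{13}$$
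Minkowski's inequality and induction give $(\mathbb E|x(s)|^4)^{1/4}\le\sigma g_s$. The same bound holds for $x_K(s)$.

Now fix $t$ and put $t_0=\max(1,t-\tau)$. For $t_0\le s\le t$, let
$$\Lambda_s=\prod_{j=t_0}^{s-1}\omega_j,\qquad a_s=\big(\mathbb E[\Lambda_s^2|x(s)|^4]\big)^{1/4}.$$
Apply Minkowski's inequality to (13) in $L^4$ of the measure $\Lambda_{s+1}^2\,d\mathbb P$. For the first two terms, condition on $\mathcal F_s$ and use (12). For the last term, condition successively on $\mathcal F_s,\dots,\mathcal F_{t_0}$. This gives
$$a_{s+1}\le\chi^{1/4}\rho\,a_s+\chi^{(s+1-t_0)/4}\sigma.$$
Since $a_{t_0}\le\sigma g_{t_0}$ and $\chi\ge1$, we obtain $a_t\le\chi^{\tau/4}\sigma g_t$. The $t$-th summand of (8) therefore has $L^2$ norm at most $\chi^{\tau/2}\sigma^2\|Z_t\|g_t^2$. Summing over $t$ proves the second estimate in (11).

*Step 4: the mean.* Keep $t$ fixed, and fix the matrices and the noise. Let $V_s(x)$ be the stage cost at time $t$ when the system starts from $x$ at time $s$ and then runs under $K$ with this noise. The closed loop is affine, so $V_s$ is a polynomial of degree at most two.

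Given $\mathcal F_s$, the state $x(s+1)$ is affine in $\xi(s)$. Hence $V_{s+1}(x(s+1))$ is a polynomial of degree at most two in $\xi(s)$. Its value at $v(s)$ is $V_s(x(s))$. By (12),
$$\mathbb E[\omega_sV_{s+1}(x(s+1))\mid\mathcal F_s]=V_s(x(s)).$$
Iterating backwards shows that the $t$-th summand of (8) has mean $\mathbb EV_{t_0}(x(t_0))$. The true expected stage cost is $\mathbb EV_{t_0}(x_K(t_0))$. If $t_0=1$, the two agree, because $x(1)=w(0)=x_K(1)$. This settles the case $\tau=T-1$.

If $t_0>1$, let $\Phi$ be the product of the $\tau$ closed-loop matrices from time $t_0$ to $t-1$. Then $\|\Phi\|\le\rho^\tau$. Under Assumption 2, the noise from time $t_0$ onwards contributes equally to both means, and its cross terms with the state at $t_0$ have mean zero. The difference of the means is therefore
$$\mathbb E|Z_t^{1/2}\Phi x(t_0)|^2-\mathbb E|Z_t^{1/2}\Phi x_K(t_0)|^2.$$
Both terms lie in $[0,\rho^{2\tau}\sigma^2\|Z_t\|g_t^2]$. Summing over $t$ proves the first estimate in (11). $\square$

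### 3.3 PAC-Bayes bound from a single batch

Put $\rho_0=\alpha+\beta\bar k$ and $D=(d_u+1)(d_u+2)/2$.

**Corollary 1 (One batch certifies all controllers).** *Let Assumption 1 hold. Take the single anchor $G=0$ and $\tau=T-1$. Then (10) holds from $n$ trials in total, with zero bias and $\rho(K)\le\rho_0$, in each of the following cases.*

1. *(i) With $\kappa=\bar k$ and $p=1-1/D$, one has $\chi=D$. All inputs satisfy $|u(t)|\le\bar k|x(t)|$.*
2. *(ii) If $\beta_F=\beta$ and $d_u\ge9$, then $\kappa=\sqrt{d_u}\,\bar k/3$ and $p=7/8$ give $\chi\le70$.*

*Proof.* In (i), take $r=1$. Since $d+d(d+1)/2=D-1$, both entries in (9) equal $D$. In (ii), take $r=3/\sqrt d\le1$. Then $\beta_*\kappa=\beta\bar k$, and $\chi\le8+\frac87(9+45)<70$. $\square$

Under the entrywise bounds (6), $\rho_0$ is the growth rate used by Luo et al. (2026c) for a gain of norm $\bar k$. The factor $L$ is then replaced by $\min\{D,70\}^{T-1}$, which is $3^{T-1}$ for a single input.

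The corollary also covers a continuum of gains, and every posterior is evaluated on the same stored trials. By contrast, the infinite-space result of Luo et al. (2026a) runs trials at controllers sampled from the posterior being certified.

In the unprobed design, $\hat C_\lambda$ is at most the empirical mean, and (10) reduces to a second-moment bound of the known kind (Luo et al., 2026b). We do not claim a smaller constant in that case. Under (6) and at equal growth rates, Cauchy–Schwarz gives $M(K)\le4d_xT\,B_{\rm cost}$, with $B_{\rm cost}$ as in Luo et al. (2026c, Eq. (10)). The gain is the removal of $L$, which for a grid of gains is exponential in $d_xd_u$.

## 4. Learning Controllers by Minimizing the Bound

We turn to Objective 2. By the equality case of (3), the right-hand side of (10) has an explicit minimizer.

**Algorithm 1 (Controller learning from shared trajectories).**

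1. Run $n$ trials at each anchor with the input (7).
2. For each $\lambda\in\Gamma$, form
$$dP_\lambda(K)\propto\exp\Big(-\lambda\Big[\hat C_\lambda(K)+\operatorname{bias}(K)+\frac{\lambda\chi^\tau M(K)^2}{2n}\Big]\Big)\,dP_0(K).$$
3. Evaluate the right-hand side of (10) at each pair $(P_\lambda,\lambda)$, with $\delta/2$ in place of $\delta$.
4. Output the smallest value $U$ and its posterior $\hat P$.

Let $\bar z=\|Q\|+\bar k^2\|R\|$ and $\bar M=\bar z\sigma^2\sum_{t=1}^T(\sum_{j<t}\rho_0^j)^2$.

**Theorem 2 (Sufficient number of trials).** *Let Assumption 1 hold and let $\mathcal K$ have $L$ elements. With a suitable design, Algorithm 1 achieves (5) with the following numbers of trials.*

*(a) For $0<\varepsilon\le\bar M$, using inputs with $|u(t)|\le\bar k|x(t)|$,*
$$N\le10\,\min\{L,D^{T-1}\}\,\frac{\bar M^2}{\varepsilon^2}\,\ln\frac{2L}\delta.$$

*(b) Suppose also that $\rho_0<1$ and Assumption 2 holds. Put $\mu=\bar z\sigma^2/(1-\rho_0)^2$. Let $\varepsilon=T\eta$, where $\eta\in(0,\mu]$ is the accuracy per step. For every $T$,*
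$$N\le3D\Big(\frac{4\mu}\eta\Big)^{2+\theta}\ln\frac{2L}\delta,\qquad\theta=\frac{\ln D}{2\ln(1/\rho_0)}.$$

*(c) In the setting of (b), with static controllers and $\eta\le1/2$,*
$$N\le c\,\eta^{-2}\big(\ln(1/\eta)\big)^{d_xd_u}\ln(2L/\delta),$$
*where $c$ does not depend on $T$, $L$, $\eta$ or $\delta$.*

*Proof.* Suppose $M(K)\le M_0$ and $\operatorname{bias}(K)\le b_0$ on $\mathcal K$. Take a uniform prior and the single value $\lambda=\big(2n\ln(2L/\delta)/(\chi^\tau M_0^2)\big)^{1/2}$. Both directions of Theorem 1, each at level $\delta/2$, hold together with probability at least $1-\delta$.

On that event $\bar C(\hat P)\le U$. Moreover, $U$ is at most the bound at the point mass on an optimal controller. Applying the reverse inequality to that point mass gives
$$U\le\min_KC(K)+2b_0+2M_0\sqrt{2\chi^\tau\ln(2L/\delta)/n}.\tag{14}$$

For (a), take $\tau=T-1$, $M_0=\bar M$ and $n=\lceil8\chi^\tau\bar M^2\varepsilon^{-2}\ln(2L/\delta)\rceil$. Use the unprobed design if $L\le D^{T-1}$, and the design of Corollary 1(i) otherwise.

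For (b), use the latter design with $M_0=T\mu$ and
$$\tau=\min\Big\{T-1,\ \Big\lceil\frac{\ln(4\mu/\eta)}{2\ln(1/\rho_0)}\Big\rceil\Big\}.$$
Then we may take $b_0=T\eta/4$, and $D^\tau\le D(4\mu/\eta)^\theta$. By (14), $n=\lceil2D^\tau(4\mu/\eta)^2\ln(2L/\delta)\rceil$ suffices.

For (c), take $\kappa=(1-\rho_0)/(2\beta)$ and anchors of norm at most $\bar k$. Then $\rho(K)\le(1+\rho_0)/2$, so we may take $M_0=4T\mu$. A window $\tau=O(\ln(1/\eta))$, capped at $T-1$, allows $b_0=T\eta/4$. Choose $p=1/(\tau+1)$ and $r=p/\sqrt{d_u}$. By (9),
$$\chi\le\frac1{1-p}+2p\le1+\frac3\tau,$$
so $\chi^\tau\le e^3$. As anchors, use an $r\kappa$-net of the ball of static gains. By comparison of volumes, one exists with $J\le(1+2\bar k/(r\kappa))^{d_xd_u}=O(\tau^{d_xd_u})$. Now apply (14). $\square$

The proof also applies to infinite $\mathcal K$ with any prior and the probed designs. One replaces $\ln L$ by a budget $k\ge0$, and $\min_KC(K)$ by $\inf\{\bar C(P):KL(P\|P_0)\le k\}$.

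## 5. Lower Bounds on the Number of Trials

A *procedure* runs $N$ trials in sequence and outputs $(\hat P,U)$. Each input may be any randomized function of everything observed so far.

In this section $Q=I$, $R=I$, $\bar k=1$ and $\delta<1/4$. Let $\mathcal C(\beta)$ be the class of populations with the following properties:

- $A(t)=0$ and $\|B(t)\|\le\beta$;
- the noise is i.i.d. and independent of the matrices;
- its coordinates are independent, centered and $1$-sub-Gaussian, and $\mathbb E|w(t)|^4\le16$.

These populations satisfy our assumptions and those of Luo et al.

### 5.1 Time-invariant systems

**Theorem 3 (Lower bound for time-invariant systems).** *In each case below there are a state dimension and a set $\mathcal K$ of static gains for which the stated bound holds. It applies to procedures that achieve (5) for all time-invariant populations in $\mathcal C(\beta)$.*

*(a) Let $\beta=1$, $d_u\ge2T^2$, $L\ge1$ and $\varepsilon\le1/(4d_u^2)$. Then $\operatorname{card}(\mathcal K)\le L$, and every procedure with $|u(t)|\le g|x(t)|$ needs*
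$$N\ge c_{T,g}\,\frac{\min\{L,d_u^{2(T-1)}\}}{\varepsilon^2}\,\ln\frac1{4\delta},$$
*where $c_{T,g}>0$ depends only on $T$ and $g$.*

*(b) Let $1\le m<T$, $d\ge2T$, $d_u=md$ and $\varepsilon\le(T-m)\beta^{2m}/(4d^2)$. Then $\operatorname{card}(\mathcal K)\le d^{2m}$, and every procedure, with inputs of any size, needs*
$$N\ge(c\,d^2/T^4)^m\ln\frac1{4\delta},$$
*where $c>0$ is an absolute constant.*

*Proof.* Fix integers $1\le m<T$, $d\ge2T$ and $1\le\ell\le d^2$ with $md\le d_u$.

*Step 1: a family of rotations.* Put $C_0=13^4$. We show that there is a set $\mathcal O$ of $\ell$ orthogonal $d\times d$ matrices such that, for all symmetric $S$ and $S'$,
$$\Big(\frac1\ell\sum_{O\in\mathcal O}\langle S^\circ,OS'^\circ O^\top\rangle^2\Big)^{1/2}\le\sqrt{C_0/\ell}\;\|S\|_*\|S'\|_*.\tag{15}$$
Draw the matrices independently from Haar measure. For unit vectors $a$ and $y$, let $\zeta(a,y)=(a^\top Oy)_{O\in\mathcal O}\in\mathbb R^\ell$.

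Multiply each coordinate of $\zeta$ by the length of an independent standard Gaussian vector in $\mathbb R^d$. The result is a standard Gaussian vector $z\in\mathbb R^\ell$. We have $\mathbb E[z\mid\zeta]=\mu_d\zeta$, where the mean length $\mu_d$ satisfies $\mu_d\ge d/\sqrt{d+2}\ge\sqrt{d/2}$ by Hölder's inequality.

A $1$-Lipschitz function $F$ of $z$ satisfies $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2/2}$ (Boucheron et al., 2013, Theorem 5.5). The $4$-norm is $1$-Lipschitz, and $\mathbb E\|z\|_4\le(3\ell)^{1/4}\le3^{1/4}\sqrt d$. Jensen's inequality and a Chernoff bound give
$$\mathbb P\big(\|\zeta(a,y)\|_4>\sqrt2\,(3^{1/4}+3)\big)\le e^{-9d/2}<81^{-d}.$$
The sphere has a $1/4$-net with at most $9^d$ points, so some draw avoids this event for every pair of net points. By bilinearity, the supremum over all unit pairs is at most twice the maximum over the net, and hence below $12.3$. Therefore
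$$\sum_{O\in\mathcal O}\big((a^\top Oy)^2-1/d\big)^2\le12.3^4+\ell/d^2\le C_0.$$
This is (15) for $S=aa^\top$ and $S'=yy^\top$. The general case follows from spectral decompositions and the triangle inequality.

*Step 2: the populations.* Split the state into $x_0,\dots,x_{m-1}\in\mathbb R^d$ and $x_m\in\mathbb R$. Split the input into $u_1,\dots,u_m\in\mathbb R^d$, and let any remaining inputs have no effect. With $e$ the first basis vector, set
$$x_0(t+1)=\pm e,\qquad x_j(t+1)=\beta B_ju_j(t)\quad(1\le j<m),\qquad x_m(t+1)=\beta b^\top u_m(t)+z_t.$$
The signs are fair, the $z_t$ are standard Gaussian, and all are independent. Thus $\mathbb E|w(t)|^4=6$. In the *reference population*, the $B_j$ are Haar orthogonal, $b$ is uniform on the sphere, and all are independent. We write $\mathbb E_0$ for expectation under it.

For $O=(O_1,\dots,O_m)\in\mathcal O^m$, let $K_O$ apply $u_j=O_jx_{j-1}$ and set the remaining inputs to zero. These gains form $\mathcal K$. Define
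$$y_O=O_mB_{m-1}O_{m-1}\cdots B_1O_1e,\qquad f_O=(b^\top y_O)^2-\frac1d.$$
Under $K_O$, every block except $x_m$ has a deterministic norm that does not depend on $O$. Also $x_m(t)=z_{t-1}$ for $1\le t\le m$, and $x_m(t)=\pm\beta^mb^\top y_O+z_{t-1}$ for $t>m$. Given the plant, the expected cost is therefore $c_0+(T-m)\beta^{2m}f_O$ for a constant $c_0$. Since $\mathbb E_0f_O=0$, every controller costs $c_0$ in the reference population.

Let *population $O$* have density $1-\gamma f_O$ with respect to the reference population, where
$$\gamma=\frac{2\varepsilon}{(T-m)\beta^{2m}s_d}.$$
As $d\ge4$, we have $s_d\ge1/d^2$. The conditions on $\varepsilon$ give $\gamma\le1/2$ in both parts of the theorem. In population $O$, the controller $K_O$ costs $c_0-2\varepsilon$.

*Step 3: reduction to one trial.* Condition on the procedure's internal randomness and on the earlier trials. Let $H$ be the record of the next trial, and put $F_O=\mathbb E_0[f_O\mid H]$. Suppose that, for $O$ uniform on $\mathcal O^m$ and every admissible input rule,
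$$\mathbb E_O\mathbb E_0F_O^2\le\mathcal I.$$
In population $O$, the law of $H$ has density $1-\gamma F_O$ with respect to its reference law. Since $-\ln(1-z)\le z+z^2$ for $z\le1/2$, the divergence of the reference law from this law is at most $\gamma^2\mathbb E_0F_O^2$. By the chain rule, the laws of the entire experiment satisfy $KL(\mathbb P_0\|\mathbb P_O)\le N\gamma^2\mathcal I$ for some $O$.

By (5), the event $E=\{U<c_0\}$ has $\mathbb P_0(E)\le\delta$ and $\mathbb P_O(E^c)\le\delta$. The inequality of Bretagnolle and Huber (1979) states that $\mathbb P_0(E)+\mathbb P_O(E^c)\ge\frac12e^{-KL(\mathbb P_0\|\mathbb P_O)}$. Hence
$$N\ge\frac{1}{\gamma^2\mathcal I}\ln\frac1{4\delta}.\tag{16}$$

*Step 4: the information in one trial.* Each input is determined by the past. Given the input, each new block of the state involves at most one of $B_1,\dots,B_{m-1},b$. By induction on time, these objects remain independent given $H$. Each $B_j$ is then Haar measure conditioned on $B_ja_i=y_i$ for $i\le k$, where $a_1,\dots,a_k$ is an orthonormal basis of the span of its inputs and $k\le T$.

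Let $\Pi$ project onto the span of the $y_i$. On the complement of the $a_i$, the matrix $B_j$ is a uniformly random isometry onto the range of $I-\Pi$. For traceless symmetric $S$, it follows that
$$\mathbb E_0[B_jSB_j^\top\mid H]=\sum_{i,i'}(a_i^\top Sa_{i'})\,y_iy_{i'}^\top-\Big(\sum_ia_i^\top Sa_i\Big)\frac{I-\Pi}{d-k}.\tag{17}$$
The right-hand side equals $\sum_{i,i'}\langle E_{ii'}^\circ,S\rangle\,W_{ii'}^\circ$, where
$$E_{ii'}=\frac{a_ia_{i'}^\top+a_{i'}a_i^\top}2,\qquad W_{ii'}=\frac{y_iy_{i'}^\top+y_{i'}y_i^\top}2+\frac{\mathbf 1\{i=i'\}}{d-k}\,\Pi.$$
These matrices satisfy $\|E_{ii'}\|_*\le1$ and $\|W_{ii'}\|_*\le2$, because $d\ge2T$.

Put $X=\mathbb E_0[(bb^\top)^\circ\mid H]$. Let $\nu$ be the least nuclear norm of a symmetric matrix with traceless part $X$. The choice $\mathbb E_0[bb^\top\mid H]$ shows that $\nu\le1$.

Write $f_O=\langle(bb^\top)^\circ,(y_Oy_O^\top)^\circ\rangle$, and apply (17) to $B_1,\dots,B_{m-1}$ in turn. This expresses $F_O$ as a sum of at most $T^{2(m-1)}$ terms of the form
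$$\prod_{j=1}^m\langle S_j^\circ,O_jS_j'^\circ O_j^\top\rangle,\qquad\text{with}\quad\prod_{j=1}^m\|S_j\|_*\|S_j'\|_*\le2^{m-1}\nu.$$
The matrices $S_j,S'_j$ depend on $H$ but not on $O$. The coordinates of $O$ are independent, so (15) and Minkowski's inequality yield
$$\mathbb E_OF_O^2\le(4C_0T^4/\ell)^m\,\nu^2.\tag{18}$$
Part (b) follows from (16) and (18) with $\ell=d^2$, $\nu\le1$ and $\gamma\le1/2$.

*Step 5: inputs of bounded gain.* Let $\beta=1$. Given $H$, the density of $b$ on the sphere is proportional to $\mathcal L(b)=\exp(h^\top b-\frac12b^\top\Sigma b)$, where
$$h=\sum_tx_m(t+1)u_m(t),\qquad\Sigma=\sum_tu_m(t)u_m(t)^\top.$$
Put $\Xi=|h|^2+\operatorname{tr}\Sigma$, and first suppose that $\Xi\le d$. In this calculation, averages and $L^2$ norms refer to uniform $b$.

Jensen's inequality gives $\mathbb E\mathcal L\ge e^{-1/2}$. The even part $\mathcal L_{\rm e}$ of $\mathcal L$ satisfies
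$$|\mathcal L_{\rm e}-1|\le\cosh(h^\top b)-1+\tfrac12b^\top\Sigma b.$$
The even function $(\cosh z-1)^2$ has nonnegative Taylor coefficients, starting at degree four. Its standard Gaussian mean is $e^2/2-2\sqrt e+3/2<2$. Since $|h|^2\le d$, (1) gives $\|\cosh(h^\top b)-1\|_{L^2}\le\sqrt2\,|h|^2/d$. It also gives $\|b^\top\Sigma b\|_{L^2}\le\sqrt3\operatorname{tr}\Sigma/d$. Thus $\|\mathcal L_{\rm e}-1\|_{L^2}\le\sqrt2\,\Xi/d$.

For a unit vector $v$, the function $\varphi(b)=(v^\top b)^2-1/d$ is even, has mean zero, and has $L^2$ norm at most $\sqrt2/d$. Consequently
$$|v^\top Xv|=\frac{|\mathbb E[\varphi\,(\mathcal L_{\rm e}-1)]|}{\mathbb E\mathcal L}\le\frac{4\Xi}{d^2}.$$
The conditional law of $b$ is invariant under orthogonal maps that fix all the $u_m(t)$. So $X$ acts as a scalar $c$ on the complement of their span. Then $X-cI$ has rank at most $T$ and norm at most $2\|X\|$, which gives $\nu\le8T\Xi/d^2$.

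If instead $\Xi>d$, then $\nu\le1\le\Xi^2/d^2$. In both cases
$$\nu\le8T(1+\Xi)^2/d^2.$$
When $|u(t)|\le g|x(t)|$, all states and inputs have norm at most $(1+g)^T\sum_t|w(t)|$. Since $|w(t)|^2=1+z_t^2$, the moments of $\Xi$ are bounded in terms of $T$ and $g$ alone. Hence $\mathbb E_0\nu^2\le C_{T,g}/d^4$.

Finally, take $m=T-1$, $d=\lfloor d_u/m\rfloor$ and $\ell=\min\{d^2,\lfloor L^{1/m}\rfloor\}$. Then $d\ge2T$ and $\gamma\le2\varepsilon d^2$. By (16) and (18),
$$N\ge c'_{T,g}\,\ell^m\varepsilon^{-2}\ln\frac1{4\delta}.$$
Since $(2m)^{-2m}\min\{L,d_u^{2m}\}\le\ell^m\le L$, part (a) follows. $\square$

In the class $\mathcal C(1)$ one has $\bar M\le8T^3$. For $g=1$ and $\delta\le1/8$, Theorems 2(a) and 3(a) therefore agree up to a constant depending on $T$ and a factor $1+\ln L$. In particular, separate batches are essentially optimal in the worst case while $L\le d_u^{2(T-1)}$, and the single batch is essentially optimal beyond that point.

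Theorem 3(b) shows that the exponent in Theorem 2(b) is asymptotically sharp. Fix $\delta$ and $\beta=\rho_0<1$. Take $m=\lceil\ln^2d\rceil$, $T=2m$ and $\eta=\beta^{2m}/(8d^2)$, and let $d\to\infty$. Both bounds then have logarithm
$$(1+o(1))\,2m\ln d=(1+o(1))\,\theta\ln(1/\eta).$$
Since $\theta\to\infty$, no polynomial in $d_x$, $d_u$, $T$, $1/\eta$ and $\ln L$ bounds the number of trials, even for contractive systems.

### 5.2 Time-varying systems

If the matrices may change with time, the lower bound holds for a fixed number of inputs and every horizon.

**Theorem 4 (Lower bound for time-varying systems).** *Let $d_x=d_u=d\ge2$ and $\varepsilon\le1/(8d^2)$. There is a set of at most $(d^8+1)^{T-1}$ controllers for which every procedure that achieves (5) on $\mathcal C(1)$, with inputs of any size, needs*
$$N\ge\Big(\frac{(d-1)(d+2)}2\Big)^{T-1}\frac{1}{8d^2\varepsilon^2}\ln\frac1{4\delta}.$$

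*Proof.* We reuse Step 3 and formula (17) from the preceding proof. Put $m=T-1$ and $w(t)=\pm e$, with independent fair signs. In the reference population, let $B(0)=0$, $B(j)=B_j$ for $1\le j<m$, and $B(m)=eb^\top$. Here $B_j$ and $b$ are distributed as before.

By Carathéodory's theorem, there is a law $\pi$ on at most $d^8+1$ orthogonal matrices under which $O^{\otimes4}$ has its Haar mean. On orthogonal matrices, $(a^\top Oy)^2-1/d$ equals the quadratic form $(a^\top Oy)^2-\|O\|_F^2/d^2$. Its second moment under $\pi$ is therefore $s_d$, for all unit $a$ and $y$.

For $O$ in the support of $\pi^m$, let $K_O(0)=0$ and $K_O(j)=O_j$. Define $f_O$ as before. Given the plant, the expected cost of $K_O$ is a constant plus
$$\sum_{i=1}^m(b^\top O_mB_{m-1}\cdots B_iO_ie)^2,$$
where the last term is $(b^\top O_me)^2$. All controllers have the same reference cost. The first term is $f_O+1/d$. The other terms do not involve $B_1$, and they are uncorrelated with $f_O$ because averaging over $B_1$ makes $f_O$ vanish. Thus the density $1-\gamma f_O$ with $\gamma=2\varepsilon/s_d$ lowers $C(K_O)$ by $2\varepsilon$. Since $s_d\ge1/(2d^2)$, we have $\gamma\le1/2$.

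Let $a_j=u(j)/|u(j)|$, with $a_j=e$ if $u(j)=0$. Enlarge $H$ to include the noise, the vectors $y_j=B_ja_j$ and the number $b^\top a_m$. By Jensen's inequality, this can only increase $\mathbb E_0F_O^2$. Formula (17) with $k=1$, and symmetry about $a_m$, give
$$\mathbb E_0[B_jSB_j^\top\mid H]=\frac d{d-1}(a_j^\top Sa_j)(y_jy_j^\top)^\circ,\qquad X=\frac d{d-1}\Big((b^\top a_m)^2-\frac1d\Big)(a_ma_m^\top)^\circ.$$
With $y_0=e$, it follows that
$$F_O=\Big((b^\top a_m)^2-\frac1d\Big)\prod_{j=1}^m\frac d{d-1}\Big((a_j^\top O_jy_{j-1})^2-\frac1d\Big).$$
Under $O\sim\pi^m$, the factors of the product are independent, and each has second moment $2/((d-1)(d+2))$. Also $b$ is independent of $a_m$. Step 3, with $\pi^m$ in place of the uniform law, now applies with
$$\mathcal I=s_d\Big(\frac{2}{(d-1)(d+2)}\Big)^m.$$
Substituting in (16) and using $s_d\ge1/(2d^2)$ proves the theorem. $\square$

For this controller space, Theorem 2(a) uses $D^{T-1}$ trials times a polynomial in $T$, at fixed $d$, $\varepsilon$ and $\delta$. The optimal growth factor per time step therefore lies between $(d_u-1)(d_u+2)/2$ and $(d_u+1)(d_u+2)/2$.

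## 6. Examples

Both examples are calculations, and no simulation is involved.

**Example 1 (A grid of static gains).** Take $d_u=1$, $d_x=30$, $T=10$ and $Q=I$, with five values for each entry of the gain. Bound (4) uses $nL$ trials, where $L=5^{30}\approx9\times10^{20}$. Corollary 1 replaces this factor by $3^9=19683$. Allowing for the comparison $M\le4d_xT\,B_{\rm cost}$, our complexity terms are no larger than those of (4) after $64d_x^2T^2\cdot3^9\,n<1.2\times10^{11}\,n$ trials. The same trials can also be used to certify the gains between the grid points.

**Example 2 (Why we compare with the revised constant).** The constant printed in Luo et al. (2026a, Eq. (7)) is too small. Take a scalar system with $A=B=0$, $Q=R=1$, standard Gaussian noise and $\mathcal K=\{0\}$. Declare the bound $|A|\le1/2$. Their formula gives $B_{\rm cost}^2\le160$ for every $T$, and $\Gamma=\{1\}$ is admissible.

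Then (4) asserts that $T\le\tilde C+20/n+\ln(1/\delta)$ with probability at least $1-\delta$. But $n\tilde C$ is chi-squared with $nT$ degrees of freedom, so this inequality fails with probability tending to $1/2$ as $T\to\infty$. The revised constant of Luo et al. (2026c) grows with $T$ and is not affected.

## 7. Conclusion and Future Work

One batch of probing trials gives a PAC-Bayes certificate for every linear controller of bounded gain. At a fixed horizon, the factor $L$ in the number of trials becomes of order $\min\{L,d_u^{2(T-1)}\}$. In the range of Theorem 3(a), no adaptive experiment of bounded gain improves on this by more than a factor of order $\ln L$.

Three questions remain open. The first is the gap of $\ln L$. The second is the dependence on $T$ for time-invariant systems with few inputs, since Theorem 3 requires $d_u$ to be large compared with $T$. The third is whether the worst-case constant $M(K)$ can be replaced by an observed quantity while keeping the single batch.
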